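\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Wn}{\mathsf{W}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\title{Which Functions Are Values of Deterministic Impulse Games in Infinite Horizon?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions occur as values of zero-sum, deterministic, discounted differential games with nonlinear impulses, under the Lipschitz assumptions of El Asri and Lalioui and with Borel data. For games with impulse controls only, in dimension at least two, we give the complete answer on a half-space. The restrictions of lower values are exactly the bounded functions whose strict hypograph is inductive in the sense of Moschovakis. For games that have a value, they are exactly the bounded hyperprojective functions, which include all bounded functions with a Borel or projective graph. All of them are obtained with $C^\infty$ data, constant costs and jump maps whose Lipschitz constant is arbitrarily close to $1$. With two more state variables, the players need only choose when to jump. Hence the value need not be Borel, the Hamilton-Jacobi-Bellman-Isaacs inequalities need not have a bounded uniformly continuous viscosity solution, and the Lebesgue measurability of all value functions is equiconsistent with an inaccessible cardinal. Adding continuous controls produces strictly more lower values.
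\end{abstract}

\noindent\textbf{Keywords:} Deterministic differential game, Impulse control, Non-anticipative strategy, Quasi-variational inequality, Inductive set, Measurability.\\

\noindent\textbf{AMS Classifications (2020):} 49N70, 49N25, 49L25, 91A23, 03E15, 03E35.

\section{Introduction}

We study the value functions of deterministic zero-sum differential games in which both players can make the state jump. With continuous controls alone, bounded Lipschitz data and a positive discount, the values of Elliott and Kalton \cite{EK} are H\"older continuous viscosity solutions of the Isaacs equations, see Evans and Souganidis \cite{ES} and Bardi and Capuzzo-Dolcetta \cite{BC}. Problems with a single impulse controller were treated in Barles \cite{B}, Yong \cite{Y} and El Farouq et al.\ \cite{EBB}. Stochastic games with two impulse controllers were considered in Cosso \cite{C} and El Asri and Mazid \cite{EM}, where jumps are translations and costs do not depend on the state. Recently Perninge \cite{P} obtained a continuous value for state-dependent jumps and costs, under commutativity and no-free-loop conditions.

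Our setting is that of El Asri and Lalioui \cite{EL}, where the jumps are arbitrary Lipschitz functions of the state. The maximizer, player-$\xi$, uses a continuous control $\theta_1(.)$ and an impulse control $u_1=(\tau_m,\xi_m)_m$. The minimizer, player-$\eta$, uses $\theta_2(.)$ and $u_2=(\rho_k,\eta_k)_k$. The state obeys
\begin{equation}\label{S}\tag{S}
\left\{
\begin{aligned}
y_x(0^-)&=x\in\R^n,\qquad \dot y_x=b(y_x;\theta_1,\theta_2)\ \text{ between impulses};\\
y_x(\tau_m^+)&=y_x(\tau_m^-)+g_\xi\bigl(y_x(\tau_m^-),\xi_m\bigr)\ \text{ if }\tau_m\notin\{\rho_k\}_k;\\
y_x(\rho_k^+)&=y_x(\rho_k^-)+g_\eta\bigl(y_x(\rho_k^-),\eta_k\bigr),
\end{aligned}
\right.
\end{equation}
and, for a fixed discount $\lambda>0$, the payoff is
\begin{equation}\label{J}\tag{$J$}
\begin{aligned}
J:=\int_0^\infty f(y_x;\theta_1,\theta_2)e^{-\lambda t}dt&-\sum_{m:\,\tau_m\notin\{\rho_k\}_k}c\bigl(y_x(\tau_m^-),\xi_m\bigr)e^{-\lambda\tau_m}\\
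&+\sum_k\chi\bigl(y_x(\rho_k^-),\eta_k\bigr)e^{-\lambda\rho_k}.
\end{aligned}
\end{equation}
We call $G_\xi(x,\xi):=x+g_\xi(x,\xi)$ and $G_\eta(x,\eta):=x+g_\eta(x,\eta)$ the \emph{jump maps}. The associated Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequalities (QVIs) are
\begin{align}
\min\Bigl\{\max\bigl[\lambda v+H^-(x,Dv),\,v-\mathcal H^\chi_{inf}v\bigr],\,v-\mathcal H^c_{sup}v\Bigr\}&=0,\label{L}\tag{L}\\
\max\Bigl\{\min\bigl[\lambda v+H^+(x,Dv),\,v-\mathcal H^c_{sup}v\bigr],\,v-\mathcal H^\chi_{inf}v\Bigr\}&=0.\label{U}\tag{U}
\end{align}
Here $H^-(x,p):=\inf_{\theta_1}\sup_{\theta_2}(-p\cdot b-f)$, $H^+(x,p):=\sup_{\theta_2}\inf_{\theta_1}(-p\cdot b-f)$, and
$$\mathcal H^c_{sup}v(x):=\sup_\xi\bigl[v(G_\xi(x,\xi))-c(x,\xi)\bigr],\qquad \mathcal H^\chi_{inf}v(x):=\inf_\eta\bigl[v(G_\eta(x,\eta))+\chi(x,\eta)\bigr].$$

The lower and upper values $V^-$ and $V^+$ are stated to be bounded and uniformly continuous (BUC) in \cite[Theorem 2]{EL}. The proof uses an estimate on trajectories whose constant depends on the number of impulses \cite[Proposition 1]{EL}. Since each player receives what the other pays, positive costs do not bound this number, and the discount does not damp impulses that follow each other quickly. So we ask: \emph{which functions are value functions of these games?}

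Our main result, Theorem \ref{main}, answers this for games with Borel data and no continuous controls. For $n\geq2$, the restrictions of lower values to a half-space are exactly the bounded \emph{inductive} functions. If the game is required to have a value at every point, they are exactly the bounded \emph{hyperprojective} functions (Definition \ref{defind}). For example, the indicator of any Borel or analytic subset of a half-plane is the restriction of a value. The realizing games have $C^\infty$ data and constant costs, and their jump maps are $\Lambda$-Lipschitz for any prescribed $\Lambda>1$. This is sharp, since for $\Lambda=1$ such games have BUC values. The phenomenon does not come from unbounded sets of impulse values: with two more state variables it occurs when each player has a single jump map (Theorem \ref{timing}).

It follows that \cite[Theorem 2]{EL} and the existence part of \cite[Corollary 1]{EL} need further hypotheses. It also follows that the usual axioms of set theory (ZFC), if consistent, cannot prove that the value of every smooth game in the plane is Lebesgue measurable. Finally, when continuous and impulse controls are both present, the lower value need not even be inductive (Theorem \ref{long} and Corollary \ref{beyond}). We do not determine the exact class in that case.

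Averboukh \cite{A} asked the same inverse question for finite horizon games without impulses, among locally Lipschitz functions. On measurability, the closest works we know are Maitra et al.\ \cite{MPS}, who showed that measurability of the optimal return in Borel gambling problems is independent of ZFC, and Prikry and Sudderth \cite{PS}, on parametrized one-shot games. Transfinite fixed points also appear in Platzer's hybrid games \cite{Pl}. In these models the data are merely measurable or contain exact tests. Our games have smooth data, a discount, and no target or state constraint, so no rule can be imposed on the players. The main step is to make the rules enforce themselves: a player who breaks one, however slightly, loses because the opponent can break the rules by less (Lemma \ref{credit}). The theory of inductive sets that we use is due to Moschovakis \cite{M72,M74,M09}.

The paper is organized as follows. Section \ref{s2} states the game and the assumptions, and collects facts on inductive sets. Section \ref{s3} gives the necessary condition. Section \ref{s4} proves that it is sufficient and draws the consequences. Section \ref{s5} deals with continuous controls.

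\section{Statement of the Game and Preliminary Results}\label{s2}

\subsection{The Zero-Sum Game}

The controls $\theta_1(.)$ and $\theta_2(.)$ are measurable, with values in compact sets $A$ and $B$. The impulse values lie in convex cones $U$ and $V$. The impulse times lie in $[0,+\infty]$, are non-decreasing and tend to $+\infty$. Impulses of one player at the same instant are executed in order. When both players act at the same instant, player-$\eta$ has \emph{priority}: only his impulses are executed and charged. An executed impulse is called \emph{effective}. The impulse value $0$ is forbidden in \cite{EL}; our proofs work whether or not it is allowed. We write $J_T$ for the payoff collected on $[0,T]$, and we read \eqref{J} as $\liminf_{T\to\infty}J_T$.

\begin{definition}[Strategies and Values]
A strategy $\beta$ of player-$\eta$ maps controls $\omega_1=(\theta_1,u_1)$ to controls $\omega_2=(\theta_2,u_2)$, in such a way that controls which agree on $[0,t]$, $t>0$, have images which agree on $[0,t]$. Strategies $\alpha$ of player-$\xi$ are defined symmetrically, and
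$$V^-(x):=\inf_\beta\sup_{\omega_1}J\bigl(x;\omega_1,\beta(\omega_1)\bigr),\qquad V^+(x):=\sup_\alpha\inf_{\omega_2}J\bigl(x;\alpha(\omega_2),\omega_2\bigr).$$
The game has a value if $V^-=V^+$ on the whole of $\R^n$.
\end{definition}

Each player may refrain from impulses, so $|V^\pm|\leq\|f\|_\infty/\lambda$.

\subsection{Assumptions}

Every game in this paper satisfies the following. The first three items are the assumptions of \cite{EL}. The last one prevents an arbitrary set from being written into the data.
\begin{itemize}
\item[] \textbf{[H$_b$], [H$_f$] (Dynamics and Gain)} The functions $b$ and $f$ are bounded, continuous, and Lipschitz in $x$ uniformly in $(\theta_1,\theta_2)$, with constants $C_b$ and $C_f$.
\item[] \textbf{[H$_g$] (Jumps)} The functions $g_\xi$ and $g_\eta$ are Lipschitz in $x$, uniformly in the impulse value.
\item[] \textbf{[H$_{c,\chi}$] (Costs)} The costs $c$ and $\chi$ have positive infima, are subadditive in the impulse value, and are Lipschitz in $x$ uniformly in the impulse value.
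\item[] \textbf{[H$_m$] (Measurability)} The cones $U,V$ and the functions $g_\xi,g_\eta,c,\chi$ are Borel.
\end{itemize}

\begin{definition}
A game is \emph{pure} if $A$ and $B$ are singletons. It is a \emph{timing game} if moreover jumps and costs do not depend on the impulse values. A game is \emph{$\Lambda$-smooth} if
\begin{enumerate}[i.]
\item $U=V=\R$, and $c=\chi$ is a positive constant;
\item $b$ and $f$ are $C^\infty$, and bounded together with all their derivatives;
\item $G_\xi$ and $G_\eta$ are $C^\infty$, have bounded derivatives of every positive order, and are $\Lambda$-Lipschitz in $x$.
\end{enumerate}
\end{definition}

A $\Lambda$-smooth game satisfies all the assumptions above, and a pure game satisfies Isaacs' condition $H^-=H^+$.

\begin{remark}
Suppose that the jump maps are $1$-Lipschitz and that the costs do not depend on $x$. Two trajectories driven by the same controls then satisfy $\|y_x(t)-y_z(t)\|\leq e^{C_bt}\|x-z\|$. Hence
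$$|V^\pm(x)-V^\pm(z)|\leq\int_0^\infty\min\bigl\{2\|f\|_\infty,\,C_fe^{C_bt}\|x-z\|\bigr\}e^{-\lambda t}dt,$$
and both values are BUC. This is why we take $\Lambda>1$ below.
\end{remark}

\begin{lemma}\label{finite}
The functions $V^\pm$ are unchanged if both players are restricted to controls with finitely many impulses.
\end{lemma}
\begin{proof}
Let $\omega^T$ denote the control $\omega$ with its impulses after time $T$ deleted. If $\beta$ is a strategy in either of the two games, then $\beta^T(\omega):=\beta(\omega^T)^T$ is a strategy in both. Put $\varepsilon_T:=e^{-\lambda T}\|f\|_\infty/\lambda$. As the costs are positive,
$$J\bigl(x;\omega,\beta^T(\omega)\bigr)\leq J_T\bigl(x;\omega^T,\beta(\omega^T)\bigr)+\varepsilon_T\leq J\bigl(x;\omega^T,\beta(\omega^T)\bigr)+2\varepsilon_T.$$
Letting $T\to\infty$ proves the claim for $V^-$. The case of $V^+$ is symmetric.
\end{proof}

From now on all controls have finitely many impulses. In a pure game, controls that agree at time $0$ agree on some $[0,t]$, so non-anticipativity also holds at $t=0$.

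\subsection{Inductive Sets}

An \emph{arena} is a standard Borel space $P$ of positions with a Borel relation $R\subset P\times P$. We write $p\to q$, or $q\in R(p)$, for $(p,q)\in R$. Two players move a token alternately along $R$, and a player who cannot move loses. Let $\Wn$ be the set of positions from which the player to move can force a win in finitely many moves, and $\Ls$ the set from which his opponent can. The remaining positions are \emph{draws}.

These sets are generated by the usual induction for open games \cite{GS}. For an ordinal $\nu$ put
$$\Ls_\nu:=\Bigl\{p:\ \forall p'\in R(p)\ \exists p''\in R(p'),\ p''\in\textstyle\bigcup_{\nu'<\nu}\Ls_{\nu'}\Bigr\}.$$
Let $|p|_\Ls$ be the least $\nu$ with $p\in\Ls_\nu$, or $\infty$ if there is none. With $\min\emptyset=\infty$, $\sup\emptyset=0$ and $\infty+1=\infty$, we have
\begin{equation}\label{ranks}
|p|_\Wn:=\min_{p'\in R(p)}|p'|_\Ls,\qquad |p|_\Ls=\sup_{p'\in R(p)}\bigl(|p'|_\Wn+1\bigr),
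\end{equation}
and $\Wn=\{|p|_\Wn<\infty\}$, $\Ls=\{|p|_\Ls<\infty\}$.

\begin{definition}\label{defind}
A subset $S$ of a standard Borel space $X$ is \emph{inductive} if $S=\pi^{-1}(\Wn)$ for some arena and some Borel map $\pi:X\to P$. It is \emph{hyperprojective} if $S$ and $X\setminus S$ are inductive. A function $\varphi:X\to\R$ is \emph{inductive} if its strict hypograph $\{(x,r):r<\varphi(x)\}$ is inductive. It is \emph{hyperprojective} if $\varphi$ and $-\varphi$ are inductive.
\end{definition}

By the game characterization of positive inductive definitions \cite{M72}, these are the boldface inductive and hyperprojective sets of \cite[Section 7C]{M09}. We need this identification only in Corollary \ref{beyond}, for the classical fact that some inductive subset of $\R$ has a non-inductive complement \cite[Chapter 5]{M74}.

\begin{lemma}\label{closure}
Borel sets and Borel preimages of inductive sets are inductive. If $S\subset X\times Y$ is inductive and $D\subset X\times Y$ is Borel, then $\{x:\exists y\in D_x,\ (x,y)\in S\}$ and $\{x:\forall y\in D_x,\ (x,y)\in S\}$ are inductive.
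\end{lemma}
\begin{proof}
For Borel sets use an arena with two positions and one move. Preimages are clear. For the quantifiers, add new positions to an arena for $S$. For $\exists$, the new moves are $x\to(x,y)\to\pi(x,y)$ with $y\in D_x$. For $\forall$, they are $x\to x'\to\pi(x,y)$ with $y\in D_x$, where $x'$ is a second copy of $x$.
\end{proof}

Hence projective sets, and functions with a projective graph, are hyperprojective. Also, the strict hypograph of a hyperprojective function is a hyperprojective set, because $r\geq\varphi(x)$ if and only if $-r'<-\varphi(x)$ for all $r'>r$.

The next lemma will give games that have a value at \emph{every} point. It uses the stage comparison of \cite[Chapter 2]{M74}, in the form of simultaneous play on two boards \cite{Sm}, together with a resetting move that removes all draws.

\begin{lemma}\label{nodraw}
Every hyperprojective set $S\subset X$ equals $\pi^{-1}(\Wn)$ for an arena without draws.
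\end{lemma}
\begin{proof}
Write $S=\pi_1^{-1}(\Wn)$ and $X\setminus S=\pi_2^{-1}(\Wn)$ in a common arena. Add positions and moves $o\to o'\to x\to(x,i)\to\pi_i(x)$, for $x\in X$ and $i=1,2$, and call the result $(P,R)$. By \eqref{ranks}, $\vartheta:=|o|_\Wn$ is an ordinal, and $x\in S$ if and only if $|\pi_1(x)|_\Wn\leq\vartheta$.

Consider the arena $P\times P\times\{1,2\}$ with the moves
\begin{align*}
(p,q,1)&\to(p',q',2)\quad\text{for }p'\in R(p),\ q'\in R(q),\\
(p,q,2)&\to(p',q',1)\quad\text{for }p'\in R(p),\ q'\in R(q)\cup R(o).
\end{align*}
Player $i$ is the one who moves at positions $(p,q,i)$. Call $(p,q,1)$ \emph{good} if $|p|_\Wn<|q|_\Ls$ and $|p|_\Wn\leq\vartheta$. Call $(p,q,2)$ \emph{good} if $|p|_\Ls\leq m(q):=\min\{|q|_\Wn,\vartheta\}$. The other positions are \emph{bad}.

At a good $(p,q,1)$, player 1 chooses $p'$ and $q'$ with $|p'|_\Ls=|p|_\Wn\leq|q'|_\Wn$, and reaches a good position. From a good $(p,q,2)$, every move gives $|p'|_\Wn<|p|_\Ls\leq m(q)\leq|q'|_\Ls$, which is again a good position. The rank on the first board decreases at each round, so player 1 wins from every good position.

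At a bad $(p,q,2)$, player 2 chooses $p'$ and $q'$ with $|q'|_\Ls=m(q)\leq|p'|_\Wn$. Any reply $(p'',q'',2)$ satisfies $|q''|_\Wn<m(q)\leq|p''|_\Ls$, so it is bad and $m(q'')<m(q)$. Thus player 2 wins. At a bad $(p,q,1)$ we have $|p|_\Wn>\vartheta$ or $|q|_\Ls\leq|p|_\Wn\leq\vartheta$, and in both cases every move leads to a bad position.

So there are no draws. Since $|o|_\Ls=\infty$, we may take $\pi(x):=(\pi_1(x),o,1)$.
\end{proof}

\section{A Necessary Condition for Pure Games}\label{s3}

\begin{theorem}\label{nec}
For every pure game, the functions $V^-$ and $-V^+$ are inductive.
\end{theorem}
\begin{proof}
The finite impulse controls form standard Borel spaces, and by \textbf{H}$_m$ the payoff $J(x;u_1,u_2)$ is Borel. We use nothing else, so it suffices to treat $V^-$.

Say that $u_1'$ \emph{follows} $u_1$ if it is obtained by adding one or more impulses at a single instant $t(u_1')$, later than all instants of $u_1$. Put $t(\emptyset):=0$. Consider the arena with a dead end $\dagger$ and the moves
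\begin{align*}
(x,r)&\to(x,r',\emptyset,\emptyset,2)&&\text{if }r'>r,\\
(x,r,u_1,u_2,2)&\to(x,r,u_1,u_2',1)&&\text{if }u_2'=u_2\text{ on }[0,t(u_1)),\\
(x,r,u_1,u_2,1)&\to(x,r,u_1',u_2,2)&&\text{if }u_1'\text{ follows }u_1,\\
(x,r,u_1,u_2,1)&\to\dagger&&\text{if }J(x;u_1,u_2)>r.
\end{align*}
We claim that $(x,r,\emptyset,\emptyset,2)\notin\Ls$ if and only if some strategy $\beta$ satisfies $J(x;u_1,\beta(u_1))\leq r$ for all $u_1$.

Given such a $\beta$, the player who moves at positions of type 2 always chooses $u_2'=\beta(u_1)$. This is a legal move by non-anticipativity, and $\dagger$ is never reached. So he does not lose.

Conversely, every position outside $\Ls$ has a successor outside $\Wn$, and we fix one. All successors of a position outside $\Wn$ lie outside $\Ls$. Each $u_1$ is built from $\emptyset$, instant by instant, in a unique way. Let $\beta(u_1)$ be the last answer given by the fixed moves along this construction, starting from $(x,r,\emptyset,\emptyset,2)\notin\Ls$. Since $\dagger\in\Ls$, we have $J(x;u_1,\beta(u_1))\leq r$. If two controls agree on $[0,t]$, both are built from their common part by adding instants later than $t$, which does not change the answer on $[0,t]$. So $\beta$ is a strategy, and the claim is proved.

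By the claim, $(x,r)\in\Wn$ if and only if $r<V^-(x)$.
\end{proof}

\section{Characterization of the Value Functions}\label{s4}

\subsection{Useful Lemmas}

We first describe games in which it never pays to jump out of turn. Consider a pure game, let $\Phi_t$ be the flow of $b$, and suppose that
\begin{equation}\label{alt}
c=\chi=2,\quad f=\lambda F,\quad 0\leq F\leq3,\quad F\circ\Phi_t=F,\quad F\circ G_\xi\geq2,\quad F\circ G_\eta\leq1.
\end{equation}
Let $\mathcal K$ be the complete lattice of all functions $v$ on $\R^n$ with $\min\{F,2\}\leq v\leq\max\{F,1\}$. Put $Q_t(x,a):=F(x)+e^{-\lambda t}(a-F(x))$ and, for $v\in\mathcal K$,
$$\T v(x):=\begin{cases}\ \displaystyle\sup_{t>0,\,\xi}Q_t\bigl(x,\,v(G_\xi(\Phi_tx,\xi))-2\bigr)&\text{if }F(x)\leq2,\\[3mm]
\ \displaystyle\inf_{t>0,\,\eta}Q_t\bigl(x,\,v(G_\eta(\Phi_tx,\eta))+2\bigr)&\text{if }F(x)\geq1.\end{cases}$$
The last argument of $Q_t$ lies in $[0,1]$ in the first line and in $[2,3]$ in the second, and $Q_t\to F$ as $t\to\infty$. So both lines equal $F(x)$ when $1\leq F(x)\leq2$, and $\T$ is a monotone map of $\mathcal K$ into itself. By the Knaster-Tarski theorem, it has a least fixed point $\underline v$ and a greatest fixed point $\overline v$, and $\T v\leq v$ implies $\underline v\leq v$. Define $\T_0$ like $\T$, with $t\geq0$. Let $\mathring V^\pm$ be the values of the game in which impulses at time $0$ are forbidden.

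\begin{lemma}\label{fix}
Assume \eqref{alt}. Whichever player has priority,
$$\mathring V^-=\underline v,\qquad V^-=\T_0\underline v,\qquad \mathring V^+=\overline v,\qquad V^+=\T_0\overline v.$$
\end{lemma}
\begin{proof}
Replacing $F$ by $3-F$ and exchanging the players preserves \eqref{alt} and turns $J$ into $3-J$. So it suffices to treat the lower values, under either priority.

\textbf{Step 1: Lower bound.} If player-$\xi$ never jumps, the payoff is at least $\min\{F(x),2\}$. If player-$\eta$ never jumps, it is at most $\max\{F(x),1\}$. Hence $v:=\mathring V^-\in\mathcal K$.

Fix a strategy $\beta$, a time $s$, and a control $u_1$ with no impulse after $s$. Appending later impulses to $u_1$ and shifting time by $s$ turns $\beta$ into a strategy of the game without impulses at time $0$. So, for every $\varepsilon>0$, the control $u_1$ can be prolonged after $s$ in such a way that
\begin{equation}\label{cont}
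J\geq J_s+e^{-\lambda s}v\bigl(y_x(s^+)\bigr)-\varepsilon.
\end{equation}

Let $F(x)\leq2$. Fix $(t,\xi)$, put $a:=v(G_\xi(\Phi_tx,\xi))-2\leq1$, and let $u_1$ consist of this single impulse. If it is the first effective impulse against $\beta$, then \eqref{cont} gives a payoff of at least $Q_t(x,a)-\varepsilon$. Otherwise player-$\eta$ makes the first effective impulse, at a time $\rho\leq t$. If $\rho<t$, replace $u_1$ by the empty control, which receives the same answer on $[0,\rho]$. Whether $\rho<t$ or $\rho=t$, player-$\xi$ now has no effective impulse, so the payoff is at least $Q_\rho(x,2)\geq Q_t(x,2)\geq Q_t(x,a)$.

Let $F(x)>2$, and take $u_1=\emptyset$. If $\beta(\emptyset)$ is empty, or begins with several impulses at one instant, the payoff is at least $F(x)\geq\T v(x)$. Otherwise \eqref{cont}, applied at the first impulse, gives at least $\T v(x)-\varepsilon$.

Thus $v\geq\T v$, and so $\mathring V^-\geq\underline v$. When impulses at time $0$ are allowed, the same argument gives $V^-\geq\T_0v\geq\T_0\underline v$.

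\textbf{Step 2: Upper bound.} Let $x_0:=x$, and let $x_k$ be the state just after the $k$-th instant that carries an effective impulse. Player-$\eta$ plays as follows. If $F(x_k)\leq2$, he waits. Otherwise he selects a delay $t_k$ and an impulse value which attain the infimum in $\T\underline v(x_k)$ up to $\varepsilon2^{-k}$. He makes this impulse after that delay, unless player-$\xi$ has acted earlier. This is a strategy, and it uses at most one impulse more than player-$\xi$ does.

Let $t$ be the time elapsed between $x_k$ and $x_{k+1}$, and let $a$ be the net impulse payment made at the end of it. We claim that
\begin{equation}\label{onestep}
Q_t\bigl(x_k,\,a+\underline v(x_{k+1})\bigr)\leq\underline v(x_k)+\varepsilon2^{-k}.
\end{equation}
If $F(x_k)\leq2$, it is player-$\xi$ who acts. For a single impulse, \eqref{onestep} follows from $\underline v=\T\underline v$. For several impulses, $a+\underline v(x_{k+1})\leq-1$, so the left side is at most $F(x_k)\leq\underline v(x_k)$. If $F(x_k)>2$ and the planned impulse is executed, \eqref{onestep} holds by its choice. In the remaining case player-$\xi$ acts after a delay $t\leq t_k$, and the left side is at most $Q_t(x_k,1)\leq Q_{t_k}(x_k,1)\leq\underline v(x_k)+\varepsilon2^{-k}$.

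At the last state $x_N$ we have $F(x_N)\leq2$, so the remaining payoff is $F(x_N)\leq\underline v(x_N)$. Backward induction with \eqref{onestep} gives $J\leq\underline v(x)+2\varepsilon$. Hence $\mathring V^-\leq\underline v$. Using $\T_0$ at the stage $k=0$ gives $V^-\leq\T_0\underline v$.
\end{proof}

Next we encode an inductive function by closed sets. Pairs of functions with values in $[0,1]$ are ordered by
$$(w_1,w_2)\preceq(w_1',w_2')\quad\text{if}\quad w_1\leq w_1'\ \text{ and }\ w_2\geq w_2'.$$
The right-hand sides of the systems below are monotone for this order. Their least and greatest solutions are therefore reached by transfinite iteration from $(0,1)$ and $(1,0)$, respectively. Let $(r_k)$ enumerate the rationals of $(0,e^{-\lambda})$, and let $C:=\{0,1\}^\N$.

\begin{lemma}\label{closed}
Let $X\subset\R^d$ be closed and $\varphi:X\to[0,e^{-\lambda}]$ be inductive. There exist closed sets $R\subset[1,\infty)^2$ and $R_0\subset X\times[1,\infty)$, and points $p_k^*\geq1$ at mutual distance at least $1$, with the following property. Let $\varrho:\R\to[0,1]$ satisfy $\varrho(p_k^*)=r_k$ and vanish outside the $\frac12$-neighborhoods of these points. Then the least solution of
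\begin{equation}\label{E}
w_i(p)=\max\Bigl\{\varrho(p),\ \sup_{q\in R(p)}\bigl(1-w_{3-i}(q)\bigr)\Bigr\},\qquad p\in\R,\ i=1,2,
\end{equation}
satisfies $\sup_{q\in R_0(x)}(1-w_2(q))=\varphi(x)$ for all $x\in X$. If $\varphi$ is hyperprojective, the sets can be chosen so that \eqref{E} has only one solution.
\end{lemma}
\begin{proof}
Take an arena and a Borel map $\pi$ such that $r<\varphi(x)$ if and only if $\pi(x,r)\in\Wn$. If $\varphi$ is hyperprojective, take it without draws, by Lemma \ref{nodraw}. After adding dead ends and applying a Borel isomorphism, we may assume that its set of positions is $C$.

Since $X$ is $\sigma$-compact, there is a continuous surjection $\iota:\N\times C\to X$. Add the set $K:=(\N\times C)\times\N$ of \emph{claims}, where the claim $(z,k)$ has the single successor $\pi(\iota(z),r_k)$. The relation of the enlarged arena is a Borel subset of $(K\sqcup C)\times C$. It is therefore the projection of a $G_\delta$ subset $\bigcap_jO_j$ of $Y:=(K\sqcup C)\times C\times C$, with each $O_j$ open \cite[Section 14]{K}. Call the triples in $\bigcap_jO_j$ \emph{certified}.

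The new positions are the claims, the triples in $Y$, and two sequences of dead ends $\dagger_j$ and $p_k^*$. The moves are as follows:
\begin{itemize}
\item a claim $p=(z,k)$ leads to $p_k^*$ and to every triple $(p,q,a)$;
\item a triple $(p,q,a)$ leads to every triple $(q,q',a')$, and to $\dagger_j$ whenever $(p,q,a)\notin O_j$.
\end{itemize}
The new positions form a countable topological sum of Cantor sets and points. Embed these pieces in $[1,\infty)$ at mutual distance at least $1$. The new relation $R$ is then closed, and so is $R_0:=\{(\iota(z),(z,k)):(z,k)\in K\}$.

An uncertified triple is winning for the player to move, who goes to some $\dagger_j$. From a certified triple $(p,q,a)$, the moves that do not lose in this way lead to certified triples $(q,q',a')$, and they project onto the original moves $q\to q'$. So strategies transfer in both directions: a certified triple $(p,q,a)$ is winning, losing or a draw according as $q$ is.

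The triples and the $\dagger_j$ form a sub-arena on which $\varrho=0$. By induction on the ranks, every solution of \eqref{E} equals $1$ on its set $\Wn$ and $0$ on its set $\Ls$. Moreover $(\ind_\Wn,1-\ind_\Ls)$ solves \eqref{E} there, so it is the least solution there, and the only one if there are no draws. At all other points the solution is then determined by \eqref{E}. In particular $w_i(p_k^*)=r_k$, and at a claim the least solution satisfies
$$1-w_2(z,k)=r_k\,\ind_{\{r_k<\varphi(\iota(z))\}}.$$
Taking the supremum over $k$ ends the proof.
\end{proof}

The last lemma lets us drop the requirement that moves belong to $R$. Fix $0<\delta\leq\frac12$. Choose a smooth odd function $\sigma$, supported in $[-1,1]$ and non-negative on $[0,1]$, such that
$$\sigma(E)=(1+\delta)E\ \text{ for }|E|\leq\tfrac14,\qquad|\sigma|\leq\tfrac12,\qquad|\sigma'|\leq1+\delta.$$
Choose a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac18,\infty)$. Given $\varrho:\R\to[0,1]$, put
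$$\ell(p,E):=\psi(E)+(1-\psi(E))\varrho(p).$$
One should think of $E$ as the credit of the player to move, and of $h_i$ below as the amount by which his move breaks the rules.

\begin{lemma}\label{credit}
Let $I\subset\R$, $\kappa:I\to(0,1]$ and $h_1,h_2:\R\times[-1,1]\times I\to[0,\delta]$. Assume that for each $(i,p,E)$ there are $q_m\in I$ with
\begin{equation}\label{star}
\varrho(q_m)=0,\qquad\kappa(q_m)\to1,\qquad h_i(p,E,q_m)\to0.
\end{equation}
For $w_1,w_2:\R\times[-1,1]\to[0,1]$, consider the system
\begin{equation}\label{full}
w_i(p,E)=\max\Bigl\{\ell(p,E),\ \sup_{q\in I}\Bigl[(1-\kappa(q))\ell(p,E)+\kappa(q)\bigl(1-w_{3-i}(q,E')\bigr)\Bigr]\Bigr\},
\end{equation}
where $E':=h_i(p,E,q)-\sigma(E)$. Every solution equals $1$ where $E>0$, and equals $0$ where $\varrho(p)=0$ and $-\frac14\leq E<0$. Restriction to $E=0$ is an order isomorphism from the solutions of \eqref{full} onto those of
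\begin{equation}\label{red}
w_i(p)=\max\Bigl\{\varrho(p),\ \sup_{q\in I:\ h_i(p,0,q)=0}\Bigl[(1-\kappa(q))\varrho(p)+\kappa(q)\bigl(1-w_{3-i}(q)\bigr)\Bigr]\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
A solution of \eqref{full} equals $1$ for $E\geq\frac18$, since $\ell=1$ there. Let $0<E<\frac18$, and suppose that the solution equals $1$ at all credits in $[(1+\delta)E,1]$. For large $m$ we have $h_i(p,E,q_m)\leq\delta E$, so the move $q_m$ leads to a credit $E'\in[-(1+\delta)E,-E]\subset[-\frac14,0)$. At $(q_m,E')$ we have $\ell=0$, and every move leads to a credit of at least $(1+\delta)E$. Hence $w_{3-i}(q_m,E')=0$, and $w_i(p,E)\geq\kappa(q_m)\to1$. By induction on $j$, the solution equals $1$ for $E\geq\frac18(1+\delta)^{-j}$, hence for all $E>0$.

If $-\frac14\leq E<0$, every move leads to $E'>0$, which gives the second assertion. If $E=0$, a move with $h_i>0$ contributes at most $\varrho(p)$, so the restriction solves \eqref{red}. If $E<0$, then $E'\geq0$, so the solution there is determined monotonically by its restriction.

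Conversely, take a solution of \eqref{red}. Extend it by $1$ for $E>0$, and then by the right-hand side of \eqref{full} for $E<0$. The system \eqref{full} holds for $E\leq0$ and for $E\geq\frac18$ by construction. For $0<E<\frac18$ it holds thanks to the moves $q_m$, as above.
\end{proof}

\subsection{Realization by Smooth Games}

\begin{theorem}[Characterization]\label{main}
Let $n\geq2$, $\Lambda>1$ and $\Omega:=\{x\in\R^n:x_n\leq0\}$. For a bounded function $\varphi:\Omega\to\R$, the following are equivalent:
\begin{enumerate}[i.]
\item $\varphi$ is inductive;
\item $\varphi=V^-$ on $\Omega$ for some pure game in $\R^n$;
\item $\varphi=V^-$ on $\Omega$ for some $\Lambda$-smooth pure game in $\R^n$ with $b=0$.
\end{enumerate}
The same equivalences hold with ``$-\varphi$ is inductive'' in (i) and $V^+$ in (ii) and (iii). They also hold with ``$\varphi$ is hyperprojective'' in (i), if the games in (ii) and (iii) are required to have a value.
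\end{theorem}
\begin{proof}
In all three cases (iii) implies (ii), and (ii) implies (i) by Theorem \ref{nec}. We prove that (i) implies (iii). Multiplying $f,c,\chi$ by $a>0$ and adding $\lambda m$ to $f$ changes $V^\pm$ into $aV^\pm+m$. So, for $\varphi$ inductive, we may assume $0\leq\varphi\leq e^{-\lambda}$.

\textbf{Step 1: The game.} Apply Lemma \ref{closed} with $X=\Omega$, and choose $\varrho$ smooth with bounded derivatives. Fix $\delta$ with $1+2\delta\leq\Lambda$. Put $y_1:=3$, $y_2:=7$, $Z_i:=[y_i-1,y_i+1]$ and $\hat\sigma(y):=\sigma(y-y_1)+\sigma(y-y_2)$. The set
$$\Gamma:=R_0\cup\bigl\{(x,q):\ x_n\in Z_1\cup Z_2,\ (x_1,q)\in R\bigr\}\subset\R^n\times\R$$
is closed. By Whitney's classical construction with a sum of bump functions, it is the zero set of a smooth function $h\geq0$ which is bounded with all its derivatives. Multiplying $h$ by a small constant and by $1/(1+q^2)$, we may assume that $h\leq\delta$, $\|Dh\|\leq\delta$, and $h(x,q)\to0$ as $q\to-\infty$.

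Let $\zeta_1,\zeta_2:\R\to[0,1]$ be smooth, with disjoint compact supports in $(1,\infty)$ and with $\zeta_i=1$ on $Z_i$. Take $b=0$, $c=\chi=2$, $f=\lambda F$, and
\begin{align}
F(x)&:=\zeta_1(x_n)\,\ell(x_1,x_n-y_1)+\zeta_2(x_n)\bigl(3-\ell(x_1,x_n-y_2)\bigr),\label{F}\\
G_\xi(x,q)&:=\bigl(q,0,\dots,0,\ y_2-\hat\sigma(x_n)+h(x,q)\bigr),\notag\\
G_\eta(x,q)&:=\bigl(q,0,\dots,0,\ y_1-\hat\sigma(x_n)+h(x,q)\bigr).\notag
\end{align}
This game is $\Lambda$-smooth. Write $\langle p,E\rangle_i:=(p,0,\dots,0,y_i+E)$ for $|E|\leq1$. The jumps of player-$\xi$ end at points $\langle p,E\rangle_2$, and those of player-$\eta$ at points $\langle p,E\rangle_1$. So \eqref{alt} holds.

\textbf{Step 2: Its values.} The function $\T v$ depends only on the values of $v$ at these points. Put
$$w_1(p,E):=v(\langle p,E\rangle_1),\qquad w_2(p,E):=3-v(\langle p,E\rangle_2).$$
This identifies the fixed points of $\T$, with their order, with the solutions of \eqref{full} for $I=\R$, $\kappa=1$ and $h_i(p,E,q)=h(\langle p,E\rangle_i,q)$. Condition \eqref{star} holds with $q_m=-m$, and \eqref{red} is the system \eqref{E}. By Lemma \ref{credit}, $\underline v$ corresponds to the least solution of \eqref{E}.

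On $\Omega$ we have $F=0$ and $\hat\sigma=0$. Since $w_2(q,E)=1$ for $E>0$, Lemmas \ref{fix} and \ref{closed} give, for $x\in\Omega$,
\begin{equation}\label{entry}
V^-(x)=\sup_q\bigl[\underline v(G_\xi(x,q))-2\bigr]=\sup_{q\in R_0(x)}\bigl(1-w_2(q,0)\bigr)=\varphi(x).
\end{equation}

\textbf{Step 3: The two other cases.} If $\varphi$ is hyperprojective, then \eqref{E} has one solution. So $\underline v=\overline v$, and $V^-=V^+$ on $\R^n$ by Lemma \ref{fix}. If $-\varphi$ is inductive, build the game for $-\varphi$, exchange the players and change the sign of $f$. By Lemma \ref{fix} the priority does not affect the values, so $V^+=\varphi$ on $\Omega$.
\end{proof}

In the next theorem a move is transmitted by an arbitrarily short waiting time. This uses the rule of \eqref{S} that the two players cannot both make an effective impulse at the same instant.

\begin{theorem}[Timing Games]\label{timing}
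Let $d\geq1$, $\Lambda>1$, let $X\subset\R^d$ be closed, and let $\varphi:X\to\R$ be bounded and inductive. There exist a constant $m$ and a $\Lambda$-smooth timing game in $\R^{d+2}$, with constant drift, such that
$$V^-(x,s,y)=m+e^{\lambda s}\bigl(\varphi(x)-m\bigr)\qquad\text{for }x\in X,\ s\leq0,\ y\leq0.$$
In particular $V^-(x,0,0)=\varphi(x)$. If $\varphi$ is hyperprojective, the game can be chosen to have a value. If instead $-\varphi$ is inductive, the formula can be obtained for $V^+$.
\end{theorem}
\begin{proof}
As before, we assume $0\leq\varphi\leq e^{-\lambda}$, and we obtain the formula with $m=0$.

\textbf{Step 1: The game.} Take $R$, $R_0$ and $p_k^*$ from Lemma \ref{closed}. The function $\gamma(t):=t^{-1}\sin(1/t)$ is continuous on $(0,1]$ and takes each real value at arbitrarily small $t$. Define $T_k>1$ by $e^{-\lambda T_k}=r_k$, and put
$$R^*:=\bigl\{(p,t)\in(0,1]^2:(\gamma(p),\gamma(t))\in R\bigr\}\ \cup\ \bigcup_k\gamma^{-1}(p_k^*)\times\{T_k\}.$$
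This set is closed in $(0,\infty)^2$, because the points $p_k^*$ are uniformly separated. Let $\Gamma$ be the set of $(x,s,y)\in\R^{d+2}$ that satisfy one of the following conditions:
\begin{itemize}
\item $s\leq0$;
\item $y\leq0$, $0<s\leq1$ and $(x,\gamma(s))\in R_0$;
\item $y\in Z_1\cup Z_2$, and either $x_1\leq0$ or $(x_1,s)\in R^*$.
\end{itemize}
Then $\Gamma$ is closed. Let $h\geq0$ be smooth, with zero set $\Gamma$ and bounded derivatives, and with $h\leq\delta$ and $\|Dh\|\leq\delta$. The drift is $\dot s=1$, $\dot x=0$, $\dot y=0$. We take $c=\chi=2$ and $f=\lambda F$, where $F$ is given by \eqref{F} with $\varrho=0$, so that it depends only on $y$. The jump maps reset the clock $s$:
\begin{align*}
G_\xi(x,s,y)&:=\bigl(s,0,\dots,0,\ y_2-\hat\sigma(y)+h(x,s,y)\bigr),\\
G_\eta(x,s,y)&:=\bigl(s,0,\dots,0,\ y_1-\hat\sigma(y)+h(x,s,y)\bigr).
\end{align*}
They are $(1+2\delta)$-Lipschitz, and \eqref{alt} holds.

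\textbf{Step 2: Its values.} As in Theorem \ref{main}, the fixed points of $\T$ are identified with the solutions of \eqref{full}. Now $\varrho=0$, $I=(0,\infty)$, $\kappa(t)=e^{-\lambda t}$ and $h_i(p,E,t)=h(\Phi_t\langle p,E\rangle_i)$. Since $h=0$ for $s=0$, condition \eqref{star} holds with $q_m=1/m$. So Lemma \ref{credit} applies.

The system \eqref{red} gives $w_i(p)=0$ for $p>1$. With $\varrho^*:=\sum_kr_k\ind_{\{p_k^*\}}$, it then reads, for $0<p\leq1$,
\begin{equation}\label{pull}
w_i(p)=\max\Bigl\{\varrho^*(\gamma(p)),\ \sup_{0<t\leq1,\ \gamma(t)\in R(\gamma(p))}e^{-\lambda t}\bigl(1-w_{3-i}(t)\bigr)\Bigr\}.
\end{equation}
On pairs of the form $\tilde w\circ\gamma$ the factor $e^{-\lambda t}$ can be dropped, since each fibre of $\gamma$ accumulates at $0$. So the transfinite iterates of \eqref{pull} from $(0,1)$ and $(1,0)$ are those of \eqref{E}, for $\varrho^*$, composed with $\gamma$. The same is then true of the least and greatest solutions. For $p\leq0$, every $t>0$ is allowed in \eqref{red}. Taking $t\to0$ with $\gamma(t)=0$, so that $w_{3-i}(t)=0$, gives $w_i(p)=1$.

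Let $\tilde w$ be the least solution of \eqref{E}, and $w$ that of \eqref{full}. For $x\in X$, $s\leq0$ and $y\leq0$, Lemmas \ref{fix} and \ref{closed} give
\begin{align*}
V^-(x,s,y)&=\sup_{t\geq0}e^{-\lambda t}\Bigl(1-w_2\bigl(s+t,\,h(x,s+t,y)\bigr)\Bigr)\\
&=e^{\lambda s}\sup_{q\in R_0(x)}\bigl(1-\tilde w_2(q)\bigr)=e^{\lambda s}\varphi(x).
\end{align*}
The last two assertions follow as in Step 3 of Theorem \ref{main}.
\end{proof}

\subsection{Consequences for the HJBI QVIs and for Measurability}

When $b=0$ we have $H^\pm=-f$, so \eqref{L} and \eqref{U} make sense pointwise for any bounded function. The next result shows that the irregularity is not caused by a lack of uniqueness.

\begin{corollary}\label{qvi}
For the game built in Theorem \ref{main} from an inductive function $\varphi$, neither \eqref{L} nor \eqref{U} has a BUC viscosity solution. If $\varphi$ is hyperprojective, each of them has exactly one bounded pointwise solution, namely the value of the game.
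\end{corollary}
\begin{proof}
We use the normalization of the proof of Theorem \ref{main}, and we write $M:=\mathcal H^c_{sup}$ and $N:=\mathcal H^\chi_{inf}$. The two QVIs read
$$v=\max\{\min\{F,Nv\},Mv\}\qquad\text{and}\qquad v=\min\{\max\{F,Mv\},Nv\}.$$
A bounded solution of either satisfies $\min\{F,Nv\}\leq v\leq\max\{F,Mv\}$. Hence $\sup v\leq\max\{3,\sup v-2\}$ and $\inf v\geq\min\{0,\inf v+2\}$, that is, $0\leq v\leq3$. It follows that $Mv\leq1$, $Nv\geq2$ and $v\in\mathcal K$. On $\mathcal K$ both equations reduce to $v=\T v$, and $\T_0=\T$ because $b=0$. This proves the second assertion.

Now let $v$ be a BUC viscosity solution. Then $Mv$ and $Nv$ are continuous, and so is the left side of the QVI. The points at which a $C^1$ function touches $v$ from above are dense, and likewise from below. So $v$ is a pointwise solution, hence a fixed point of $\T$. By Lemma \ref{credit}, every fixed point is discontinuous at $\langle0,0\rangle_1$, which is a contradiction.
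\end{proof}

We use three classical theorems.
\begin{itemize}
\item (G\"odel, see \cite[Section 5A]{M09}) Under the axiom of constructibility, which is consistent with ZFC if ZFC is consistent, some projective subset of $\R$ is not Lebesgue measurable.
\item (Solovay \cite[Theorem 2]{So}) If ZFC with an inaccessible cardinal is consistent, then so is ZFC with the statement that every set of reals definable from a countable sequence of ordinals is Lebesgue measurable.
\item (Shelah \cite{Sh}) If all $\mathbf\Sigma^1_3$ sets of reals are Lebesgue measurable, then $\aleph_1$ is inaccessible in the constructible universe.
\end{itemize}

\begin{corollary}\label{meas}
Let $\Lambda>1$.
\begin{enumerate}[i.]
\item There exist a $\Lambda$-smooth pure game in $\R^2$ and a $\Lambda$-smooth timing game in $\R^3$, each of which has a value that is not a Borel function.
\item Under the axiom of constructibility, these values can be chosen not Lebesgue measurable.
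\item Over ZFC, the statement ``$V^-$ and $V^+$ are Lebesgue measurable for every game'' is equiconsistent with the existence of an inaccessible cardinal. So is its restriction to the $\Lambda$-smooth pure games in $\R^2$ that have a value.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $S\subset\R$ be projective. Apply Theorem \ref{main} to $\ind_S(x_1)$ and Theorem \ref{timing} to $\ind_S$. If either value is Borel, so is $S$. If either is Lebesgue measurable, so is $S$, by Fubini's theorem. An analytic non-Borel set gives (i), and G\"odel's set gives (ii).

For (iii), the restricted statement implies that all projective sets are measurable, and Shelah's theorem applies. Conversely, by \textbf{H}$_m$ the data of a game are coded by one real. For rational $r$, the sets $\{V^\pm>r\}$ are definable from this real. They are therefore measurable in Solovay's model, as one sees by transferring them to $\R$ through a measure-preserving Borel isomorphism.
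\end{proof}

\section{Games Involving Continuous and Impulse Controls}\label{s5}

Only finitely many impulses occur in finite time, whereas a continuous control can carry infinitely many decisions. Combining the two takes us beyond Theorem \ref{nec}.

Let $\prec$ be any well-ordering of $\N$, let $\N=N_1\sqcup N_2$, and let $D\subset\R^d\times C$ be projective. For $x\in\R^d$, let $\mathcal G_x$ be the following transfinite game of perfect information. Bits $z_m$ are chosen in the order $\prec$, by player-$\xi$ if $m\in N_1$ and by player-$\eta$ if $m\in N_2$. Player-$\eta$ wins if $(x,z)\in D$.

\begin{theorem}\label{long}
For every $\Lambda>1$ there is a $\Lambda$-smooth game in $\R^{d+8}$, with $A=B=[0,1]$ and $H^-=H^+$, such that $V^-(x,0)=0$ if player-$\eta$ has a winning strategy in $\mathcal G_x$, and $V^-(x,0)=1$ otherwise.
\end{theorem}
\begin{proof}
\textbf{Step 1: Recording the bits.} Put $t_m:=\sum_{j\prec m}2^{-j-1}$. The intervals $I_m:=(t_m,t_m+2^{-m-1})$ are disjoint, lie in $(0,1)$, and are arranged in the order $\prec$. Choose smooth functions $\phi_m\geq0$ which are positive exactly on $I_m$, with $\phi_m'\neq0$ almost everywhere on $I_m$. Scale them so that $\|\phi_m\|_{C^m}\leq2^{-m}$ and so that $\mu_m:=\int\phi_m$ satisfies $\mu_{m+1}\leq\mu_m/3$. Then $\phi^i:=\sum_{m\in N_i}\phi_m$ is smooth.

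The state is $(x,s,a^1,a^2,y)$ with $a^1,a^2\in\R^3$. Consider the dynamics $\dot x=0$, $\dot y=0$, $\dot s=1$ and
\begin{equation}\label{rec}
\dot a^i_1=\theta_i\,\phi^i(s),\qquad\dot a^i_2=\theta_i\,(\phi^i)'(s),\qquad\dot a^i_3=\tanh^2(a^i_2)\,\tanh^2\bigl(a^i_2-\phi^i(s)\bigr),
\end{equation}
started at $(x,0)$. Call $\theta_i$ \emph{honest} if on each $I_m$, $m\in N_i$, it is almost everywhere equal to a constant $z_m\in\{0,1\}$.

We have $a^i_3(1)=0$ if and only if $a^i_2(t)\in\{0,\phi^i(t)\}$ for all $t\leq1$. In that case, by continuity, $a^i_2$ coincides with $0$ or with $\phi_m$ on the whole of each $I_m$, $m\in N_i$, and differentiation shows that $\theta_i$ is honest. Conversely, an honest control gives $a^i_2=\sum_{m\in N_i}z_m\phi_m$ and $a^i_3(1)=0$. It also gives $a^i_1(1)=\sum_{m\in N_i}z_m\mu_m$, from which the bits are recovered continuously.

Let $\Sigma$ be the set of states with $y=0$, $s=1$ and $a^1_3=0$, for which either $a^2_3\neq0$, or $(a^1_1,a^2_1)$ encodes in this way a sequence $z$ with $(x,z)\notin D$. This set is projective.

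\textbf{Step 2: The game.} Take the game of Theorem \ref{main} for $\varphi=e^{-\lambda}\ind_\Sigma$ on $\Omega=\{y\leq0\}$. Replace $b=0$ by the dynamics of Step 1, multiplied by a smooth function of $y$ that equals $1$ for $y\leq0$ and $0$ for $y\geq1$. The controls enter separately, so $H^-=H^+$.

Before the first effective impulse, the state follows \eqref{rec} and the running gain is zero. After it, the state stays in $\{y\geq2\}$, where the drift vanishes. From then on player-$\eta$ can ignore $\theta_1$ and player-$\xi$ can keep it constant, so the continuation has lower value $\underline v$, by Lemma \ref{fix}. By \eqref{entry}, a first impulse of player-$\xi$ made at a state $x'$ is worth at most $\varphi(x')$, and he can approach this amount. Several impulses at that instant are worth at most $-1$.

\textbf{Step 3: Upper bounds.} Let player-$\eta$ make no impulse until player-$\xi$ has made one, and then play almost optimally. Since $\varphi=0$ unless $s=1$, this gives $0\leq V^-(x,0)\leq e^{-2\lambda}$.

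Suppose that he has a winning strategy in $\mathcal G_x$. He follows it with an honest control, reading the bit $z_m$, $m\in N_1$, as $1$ when $\theta_1=1$ almost everywhere on $I_m$, and as $0$ otherwise. If $\theta_1$ is honest, then $(x,z)\in D$, and if it is not, then $a^1_3(1)\neq0$. So $\Sigma$ is not reached, and $V^-(x,0)=0$.

\textbf{Step 4: Lower bound.} Suppose that player-$\eta$ has no winning strategy in $\mathcal G_x$, and fix $\beta$. To each family $(z_m)_{m\in N_1}$ associate the control $\theta_1=\sum_{m\in N_1}z_m\ind_{I_m}$, and let $\theta_2$ be the continuous part of $\beta(\theta_1,\emptyset)$. If the solution of \eqref{rec} missed $\Sigma$ at time $1$ for every family, all these $\theta_2$ would be honest. By non-anticipativity, each of their bits would depend only on the earlier bits of player-$\xi$. This would be a winning strategy in $\mathcal G_x$. So some $\theta_1$ leads to $\Sigma$.

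Player-$\xi$ uses this $\theta_1$. If $\beta(\theta_1,\emptyset)$ has an impulse before time $1$, he never jumps and obtains at least $2e^{-\lambda}$. Otherwise he makes an almost optimal impulse at time $1$. If it is cancelled by an impulse of player-$\eta$, he stops and again obtains at least $2e^{-\lambda}$. If it is effective, he continues as in \eqref{cont} and obtains at least $e^{-2\lambda}-\varepsilon$. Hence $V^-(x,0)=e^{-2\lambda}$. It remains to multiply $f$, $c$ and $\chi$ by $e^{2\lambda}$.
\end{proof}

\begin{corollary}\label{beyond}
For every $\Lambda>1$ there is a $\Lambda$-smooth game in $\R^9$, satisfying Isaacs' condition, whose lower value is not inductive. In particular, this function is not a section of the lower value of any pure game, in any dimension.
\end{corollary}
\begin{proof}
Let $S=\pi^{-1}(\Wn)\subset\R$ be inductive with a non-inductive complement, for an arena whose set of positions is $C$. Order $\N$ as a sequence of infinite blocks, and give the blocks alternately to player-$\eta$ and player-$\xi$. The players then write elements of $C$ in turn, and we read these as moves in the arena, starting from $\pi(x)$. Let $D$ be the Borel set of pairs $(x,z)$ such that some move is illegal and the first illegal move belongs to player-$\xi$. Player-$\eta$ has a winning strategy in $\mathcal G_x$ if and only if $x\in S$.

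By Theorem \ref{long}, $\{x:0<V^-(x,0)\}=\R\setminus S$. So $V^-$ is not inductive, by Lemma \ref{closure}. The last assertion follows from Theorem \ref{nec}.
\end{proof}

\section{Conclusion}

For discounted games with two impulse controls, Borel data and no continuous controls, in dimension at least two, we have identified the restrictions of the lower values, the upper values and the values to a half-space. Smoothness of the data and constant costs do not reduce these classes, as soon as the jump maps may expand distances at all. Even when the game has a value and the HJBI QVIs have a unique bounded pointwise solution, this solution need not be Borel. A theory of continuous viscosity solutions for nonlinear impulses therefore needs structural conditions on the jumps and costs, such as those of \cite{C,P}.

Two questions remain open. The first is to find the exact class of lower values when continuous controls are present; Theorem \ref{long} shows that it must accommodate games of every countable length. The second concerns smooth games in dimension one, where our construction has no room to store both a position and a credit.

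\end{document}
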